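# A NOTE ON THE OPTIMAL IMBALANCE BETWEEN IDENTICAL ARMS OF A TWO-STAGE BANDIT

Claude

*Autonomous unpublished manuscript*

Key Words: Bernoulli bandit; two-stage decision; unequal allocation; Riesz gas; Hermite polynomial.

## ABSTRACT

Yue (1) proved the conjecture of Pearson (2) that two identical Bernoulli arms should not be sampled equally in the first stage of a two-stage bandit. We ask how unequal the sample sizes should be. For two arms with a common beta prior, the optimal difference is either bounded or asymptotic to an explicit multiple of a power of the horizon $N$, and we decide which for every such prior. Under the Jeffreys prior it is asymptotic to $N^{1/4}/\sqrt6$. For $k$ identical arms, the optimal sample sizes behave like interacting particles in a quadratic well. After centering and scaling, they converge to the zeros of the $k$-th Hermite polynomial under the Jeffreys prior (scale $N^{1/4}$) and, when $k\ge4$, under the uniform prior (scale $N^{1/8}$).

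## 1. INTRODUCTION AND NOTATION

In a two-stage bandit, $N$ patients are to be treated. A first group is divided among $k$ treatments (arms), and all remaining patients receive the treatment that then has the largest posterior mean. The group sizes are chosen to maximize the expected number of successes. For Bernoulli responses the problem was studied by Pearson (2) and Berry and Pearson (3), and optimal few-stage designs were computed by Hardwick and Stout (4). Cheng, Su and Berry (5) obtained first-order approximations to the optimal sizes, which are of order $\sqrt N$. Stallard et al. (6) extended these to exponential families.

First-order approximations give identical arms the same number of patients. So does the solution of Feit and Berman (7) for normal responses. For two Bernoulli arms, however, Yue (1) showed that the last observation of a balanced first stage is worthless, so that $(K,K)$ is dominated by $(K,K-1)$. This rules out a difference of zero, but does not say which difference is best. As far as we know, that question has not been considered.

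One might expect a difference of one or two patients to be enough, since its purpose is only to break ties. We show that the optimal difference can grow like any power of $N$ between $N^{1/6}$ and $N^{1/2}$, or like $N^{1/8}$. The reason is that the posterior means of two arms lie on two grids. If the sample sizes differ by $d$, then near a point $y$ the grids are offset by the fractional part of $dy$, in units of the mesh. Near $0$ and $1$ they nearly coincide, and only a large $d$ makes these zones of near ties narrow. A related effect of unequal sample sizes on the lattice term of an Edgeworth expansion was studied by Decrouez and Hall (8).

Section 2 gives a quantitative form of Yue's one-armed theorem. Section 3 uses it to reduce the design problem to the minimization of an energy with pair interactions. Section 4 finds the limiting arrangement of $k$ sample sizes, and Section 5 completes the classification for two arms. We first fix the notation.

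Let $k\ge2$ be fixed. The success probabilities $\theta_1,\dots,\theta_k$ are independent $Beta(\alpha,\beta)$ variables, with density $f$, distribution function $F$ and mean $\mu$. Write $B$ for the beta function $B(\alpha,\beta)$. A strategy is a vector $\mathbf K=(K_1,\dots,K_k)$ of nonnegative integers with sum $|\mathbf K|\le N$. Let $X_i$ be the posterior mean of $\theta_i$ after $K_i$ observations, and let $V(\mathbf K)=E\max_iX_i$. By Jensen's inequality, $V$ is nondecreasing in each $K_i$. The utility is

$$U(\mathbf K)=\mu|\mathbf K|+(N-|\mathbf K|)V(\mathbf K).\tag{1.1}$$

We denote by $\mathbf K^*$ any maximizer, arranged so that $K_1^*\le\dots\le K_k^*$.

Let $\{t\}$ be the fractional part of $t$, and put

$$w(y)=y(1-y),\qquad \psi(t)=w(\{t\}),\qquad g=f^2F^{k-2},\qquad \gamma=\min(k\alpha,2\beta).$$

Near $y=0$, each of $g(y)$ and $g(1-y)$ is a finite sum of powers of $y$ times analytic functions. The leading terms are $B^{-k}\alpha^{2-k}y^{k\alpha-2}$ and $B^{-2}y^{2\beta-2}$, respectively. Hence

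$$g^{(p)}=O(w^{\gamma-2-p}),\qquad p=0,1,2.\tag{1.2}$$

For integers $d$ define the even function

$$\rho(d)=\int_0^1\psi(d\,y)\,g(y)\,\mathrm dy,$$

and let $\nabla\rho(d)=\rho(d+1)-\rho(d)$. Finally, let

$$V_\infty=E\max_i\theta_i,\qquad \Delta=V_\infty-\mu,\qquad A=(k-1)\rho(1),\qquad n=\sqrt{\frac{AN}{2\Delta}}.\tag{1.3}$$

The number $n$ is the first-order sample size for each arm. Implied constants, and the positive constants $c$ and $C$, may depend on $k,\alpha,\beta$. We often use *periodic averaging*: if $P$ is continuous with period 1 and $h$ is integrable, then $\int P(d\,y)h(y)\,\mathrm dy\to\int_0^1P\cdot\int h$ as $|d|\to\infty$.

## 2. ONE-ARMED BANDIT CASE

In this section a single arm is compared with a known success probability $y$. Write $m=K+\alpha+\beta$. The posterior mean $X^{(K)}$ after $K$ observations takes values in

$$\Lambda_K=\{(\alpha+l)/m:\ l=0,\dots,K\}.$$

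Note that $w\ge c/m$ on $\Lambda_K$. We need estimates of its distribution that remain valid near $0$ and $1$.

**Lemma 1.** (a) Uniformly in $K\ge0$ and $x\in\Lambda_K$,

$$P(X^{(K)}=x)=\frac{f(x)}m\Big[1+O\Big(\frac1{m\,w(x)}\Big)\Big].$$

(b) Fix $c_0>0$. Uniformly for large $K$ and $w(y)\ge c_0/m$, both $P(X^{(K)}\le y)$ and $P(X^{(K)}<y)$ equal $F(y)[1+O(1/(m\,w(y)))]$.

**Proof:** The probability in (a) is

$$\frac1B\cdot\frac{\Gamma(K+1)}{\Gamma(m)}\cdot\frac{\Gamma(mx)}{\Gamma(mx+1-\alpha)}\cdot\frac{\Gamma(m-mx)}{\Gamma(m-mx+1-\beta)}.$$

Part (a) follows because $\Gamma(z)/\Gamma(z+1-a)=z^{a-1}e^{O(1/z)}$ for fixed $a>0$ and $z\ge a$.

Since $f=O(F/w)$, for (b) it suffices to show that both probabilities are $F(y)+O(f(y)/m)$. They differ by $O(f(y)/m)$, by (a). By interchanging successes and failures, we need only consider $P(X^{(K)}\le y)$ with $y\le1/2$.

Let $l=\lfloor my-\alpha\rfloor$. If $l<0$, the probability is zero and $F(y)=O(yf(y))=O(f(y)/m)$. Otherwise, generate the responses by comparing $K$ uniform variables with $\theta$. This shows that the probability is $EF(\xi)$, where $\xi\sim Beta(l+1,K-l)$ is an order statistic of those variables. Its mean $z$ is $y+O(1/m)$.

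Write $\xi=Y/(Y+Y')$ with independent gamma variables $Y,Y'$. Then $\xi$ is independent of $Y+Y'$, and $(\xi-z)(Y+Y')=(1-z)Y-zY'$ is centered with cumulants $O(l+1)$. Therefore $v=\xi/y-1$ satisfies $Ev^{2p}=O((my)^{-p})$ for each integer $p\ge1$.

Take $p\ge\max(1,\alpha)$. Using Taylor's formula if $|v|\le1/2$, and $F(t)\le Ct^\alpha$ otherwise, we get

$$|F(\xi)-F(y)-f(y)(\xi-y)|\le Cy^\alpha(v^2+v^{2p}).$$

Taking expectations gives $EF(\xi)=F(y)+O(y^{\alpha-1}/m)$. □

The value of one more observation is

$$D_K(y)=E(X^{(K+1)}\vee y)-E(X^{(K)}\vee y).$$

Yue's one-armed theorem rests on the fact that $D_K$ vanishes on $\Lambda_{K+1}$. The same conditioning argument describes $D_K$ between these points.

**Theorem 1.** Uniformly in $K\ge0$ and $0<y<1$,

$$D_K(y)=\frac{f(y)}{2m^2}\Big[w(y)+\psi\big((m+1)y-\alpha\big)-\psi(my-\alpha)+O(1/m)\Big].$$

**Proof:** Let $T(y,u)=\min(y,u)-yu$ for $y,u\in[0,1]$. Checking the cases $\{t+y\}\ge y$ and $\{t+y\}<y$ gives, for real $t$,

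$$w(y)+\psi(t+y)-\psi(t)=2T(y,\{t+y\})\in[0,2w(y)].\tag{2.1}$$

Write $(m+1)y-\alpha=l+u$, with $l$ an integer and $0\le u<1$. We must show that $D_K(y)=m^{-2}f(y)[T(y,u)+O(1/m)]$.

Given $j$ successes in $K$ observations, $X^{(K+1)}$ is an endpoint of the interval $[\frac{\alpha+j}{m+1},\frac{\alpha+j+1}{m+1}]$ and has mean $X^{(K)}$. The function $x\mapsto x\vee y$ is linear on this interval unless $j=l$. If $l\notin\{0,\dots,K\}$, then $D_K(y)=0$ and $T(y,u)\le w(y)=O(1/m)$, as required.

Otherwise put $x=(\alpha+l)/m$. The upper endpoint has conditional probability $x$, and $x-y=(x-u)/(m+1)$. So

$$D_K(y)=P(X^{(K)}=x)\,\frac{x(1-u)-(x-u)^+}{m+1}=P(X^{(K)}=x)\,\frac{T(x,u)}{m+1}.$$

Here $|x-y|\le1/m$, and $w(x)$, $w(y)$ are comparable and at least $c/m$. Thus $f(x)=f(y)[1+O(1/(m\,w(y)))]$ and $T(x,u)=T(y,u)+O(1/m)$. Lemma 1(a) and the bound $T(y,u)\le w(y)$ complete the proof. □

Now sum Theorem 1 over $K,K+1,\dots$, treating the terms in $\psi$ by partial summation. Since $X^{(K)}\to\theta$ almost surely,

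$$G_K(y):=E(\theta\vee y)-E(X^{(K)}\vee y)=\frac{f(y)}{2m}\big[w(y)+O(1/m)\big].\tag{2.2}$$

Also $G_K(y)>0$ for $0<y<1$, because every posterior has full support.

## 3. REDUCTION TO PAIRS OF ARMS

We next replace the known arm by the best of the other arms. For $1\le R=o(n)$, let $\mathcal B(R)$ be the set of strategies with $\max_i|K_i-n|\le R$. Put

$$m_i=K_i+\alpha+\beta,\qquad \varepsilon=\frac Rn,\qquad \eta=\frac1n\int_{1/n}^1t^{\gamma-2}\,\mathrm dt.$$

Thus $\eta$ has order $n^{-\gamma}$, $n^{-1}\log n$ or $n^{-1}$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Let $\mathbf e_i$ be the $i$-th unit vector. The next lemma does not involve $N$, and $n$ may be any large number in it.

**Lemma 2.** Uniformly for $\mathbf K\in\mathcal B(R)$,

$$V(\mathbf K+\mathbf e_i)-V(\mathbf K)=\frac1{2m_i^2}\Big[A+\sum_{j\ne i}\nabla\rho(K_i-K_j)+O(\eta)+o(\varepsilon)\Big].$$

**Proof:** The left side is $ED_{K_i}(\max_{j\ne i}X_j)$. Split this expectation according to the smallest index $j$ attaining the maximum, and its value $y\in\Lambda_{K_j}$. By Lemma 1, this event has probability

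$$m_j^{-1}f(y)F(y)^{k-2}\big[1+O(1/(n\,w(y)))\big].$$

Since $m_jy-\alpha$ is an integer, $m_iy-\alpha\equiv d\,y\pmod 1$, where $d=K_i-K_j$. Put

$$\tau(y)=w(y)+\psi((d+1)y)-\psi(d\,y),$$

so that $0\le\tau\le2w$ by (2.1). By Theorem 1, the contribution of $j$ is

$$\frac1{2m_i^2}\cdot\frac1{m_j}\sum_{y\in\Lambda_{K_j}}g(y)\big[\tau(y)+O(1/n)\big].$$

By (1.2), $(nm_j)^{-1}\sum g(y)=O(\eta)$. The function $h=g\tau$ has integral $\rho(1)+\nabla\rho(d)$. It remains to show that its Riemann sum has error $O(\eta)+o(\varepsilon)$.

Center a cell of length $1/m_j$ at each point of $\Lambda_{K_j}$, and discard the cells not contained in $[1/n,1-1/n]$. Since $h=O(w^{\gamma-1})$, the discarded terms and the uncovered part of the integral are $O(n^{-\gamma})=O(\eta)$. On a remaining cell, the error of the midpoint rule is at most $m_j^{-1}$ times the variation of $h$. It is also at most $m_j^{-2}$ times the variation of $h'$.

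Let $\delta=\varepsilon^{1/8}$. The function $\tau$ is continuous and consists of $O(R)$ quadratic pieces, with $\tau'=O(R)$. So the variation of $h'$ on $[\delta,1-\delta]$ is $O(R^2\delta^{-4})$, by (1.2). The cells in this interval contribute $O(\varepsilon^{3/2})$.

On $[t,2t]$, with $t\le1/4$, there are $O(1+Rt)$ pieces and $0\le\tau\le4t$. Hence $h$ has variation $O(t^{\gamma-1}(1+Rt))$ there. The same holds on $[1-2t,1-t]$. Summing over dyadic $t$ between $1/(2n)$ and $2\delta$, we find that the other cells contribute $O(\eta+\varepsilon\delta^\gamma)$. □

The following first-order statement is of the kind obtained in (5). We include a proof because we need it for $k$ arms and unbounded prior densities.

**Lemma 3.** As $t\to\infty$, $V_\infty-V(t,\dots,t)\sim kA/(2t)$. As $N\to\infty$, $K_i^*\sim n$ for every $i$. The common size in a best equal allocation is also asymptotic to $n$.

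**Proof:** Pass from $(t,\dots,t)$ to $(t+1,\dots,t+1)$ one arm at a time, using Lemma 2 with center $t$ and $R=1$. The terms in $\nabla\rho$ add up to the change in $\sum_{i<j}\rho(K_i-K_j)$, which is zero. So $V$ increases by $(kA+o(1))/(2t^2)$. Summation gives the first assertion.

Consider the regret

$$NV_\infty-U(\mathbf K)=\Delta|\mathbf K|+(N-|\mathbf K|)(V_\infty-V(\mathbf K)).$$

When every $K_i=\lfloor n\rfloor$, it equals $(2k\Delta+o(1))n$. Let $\mathbf K$ be any strategy that does at least as well. Then $|\mathbf K|=O(n)$ and $V_\infty-V(\mathbf K)\to0$. Since $V_\infty-V(\mathbf K)\ge EG_{K_i}(\max_{j\ne i}\theta_j)>0$, every $K_i$ tends to infinity.

Replacing $X_i$ by $\theta_i$ one index at a time gives

$$V_\infty-V(\mathbf K)=\sum_iEG_{K_i}(M_i),\qquad M_i=\max(\theta_1,\dots,\theta_{i-1},X_{i+1},\dots,X_k).$$

The distribution function of $M_i$ tends to $F^{k-1}$. We use (2.2) on compact subintervals of $(0,1)$, and $G_K\ge0$ elsewhere, to get $EG_{K_i}(M_i)\ge(A-o(1))/(2K_i)$. The regret is therefore at least $(1-o(1))\Delta\sum_i(K_i+n^2/K_i)$. This forces $K_i/n\to1$. □

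Define the *energy* of a strategy by

$$\mathcal E(\mathbf K)=\frac1n\sum_i(K_i-n)^2-\frac1A\sum_{i<j}\rho(K_i-K_j).\tag{3.1}$$

**Theorem 2.** Let $N\to\infty$, possibly along a subsequence, with $R=o(n)$ and $R/(n\eta)\to\infty$. Uniformly for $\mathbf K,\mathbf K'\in\mathcal B(R)$,

$$U(\mathbf K)-U(\mathbf K')=\Delta\,[\mathcal E(\mathbf K')-\mathcal E(\mathbf K)]+o(R^2/n).$$

When $\gamma>1$, the condition $R/(n\eta)\to\infty$ says only that $R\to\infty$.

**Proof:** The assumptions give $R\to\infty$ and $\eta=o(\varepsilon)$. From (1.1),

$$U(\mathbf K+\mathbf e_i)-U(\mathbf K)=\mu-V(\mathbf K)+(N-|\mathbf K|-1)[V(\mathbf K+\mathbf e_i)-V(\mathbf K)].$$

By Lemma 3 and the monotonicity of $V$, we have $\mu-V(\mathbf K)=-\Delta+O(1/n)$. By (1.3),

$$\frac{N-|\mathbf K|-1}{2m_i^2}=\frac\Delta A\Big[1-\frac{2(K_i-n)}n+o(\varepsilon)\Big].$$

Put $S_i=A^{-1}\sum_{j\ne i}\nabla\rho(K_i-K_j)$, so that $|S_i|\le1$ by (2.1). Lemma 2 now yields

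$$\frac{U(\mathbf K+\mathbf e_i)-U(\mathbf K)}\Delta=-\frac{2(K_i-n)}n+S_i+O(\varepsilon|S_i|)+o(\varepsilon).$$

Up to $1/n=o(\varepsilon)$, the first two terms equal $\mathcal E(\mathbf K)-\mathcal E(\mathbf K+\mathbf e_i)$.

Join $\mathbf K'$ to $\mathbf K$ by moving the first coordinate to its final value, then the second, and so on. There are $O(R)$ steps, and their total error is

$$o(R\varepsilon)+O\Big(\varepsilon\sum_{|d|\le2R}|\nabla\rho(d)|\Big).$$

It suffices to show that $\nabla\rho(d)\to0$ as $|d|\to\infty$. By (2.1), its integrand $[\psi((d+1)y)-\psi(d\,y)]g(y)$ is bounded in absolute value by the integrable function $wg$. On any compact subinterval of $(0,1)$, the integral tends to zero by periodic averaging. □

## 4. k-ARMED BANDIT CASE

The first term of (3.1) draws every sample size toward $n$. Whether the second pushes them far apart depends on $\rho$. We shall use

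$$\psi(t)=\sum_{j\ge1}\frac{1-\cos2\pi jt}{\pi^2j^2},\qquad (\psi^2)''=12\Big(\frac16-\psi\Big).\tag{4.1}$$

If $\gamma>1$, then $g$ is integrable, and we put

$$\Phi(d)=\frac16\int_0^1g-\rho(d),\qquad a_j=\int_0^1g(y)\cos(2\pi jy)\,\mathrm dy.$$

Then $\Phi(0)>0$, and $\Phi(d)\to0$ as $d\to\infty$. For $d\ge1$, (4.1) gives

$$\Phi(d)=\sum_{j\ge1}\frac{a_{jd}}{\pi^2j^2}=\frac1{12d^2}\int_0^1\psi(d\,y)^2g''(y)\,\mathrm dy.\tag{4.2}$$

The second form comes from two integrations by parts, whose boundary terms vanish by (1.2).

We call the prior *repulsive* (for $k$ arms) if $\gamma\le1$, or if $\gamma>1$ and $\Phi(d)>0$ for every $d\ge1$.

**Lemma 4.** (a) If $\beta\le1$ and $k\alpha>3$, the prior is repulsive.

(b) If $\gamma>2$, then $\Phi(d)<0$ for some $d\ge1$.

**Proof:** (a) The Taylor coefficients of $(1-y)^{\beta-1}$ are nonnegative. So $g$ is $y^{k\alpha-2}$ times a power series with nonnegative coefficients, and $g''>0$. If $\gamma>1$, apply (4.2).

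(b) Choose $p\in(0,1)$ with $p>3-\gamma$. We have $a_j=(2\pi j)^{-2}\int_0^1(1-\cos2\pi jy)g''(y)\,\mathrm dy$ and $1-\cos2\pi jy=O((j\,w(y))^p)$. Hence $a_j=O(j^{p-2})$ is summable. Since $g$ is continuous and vanishes at both endpoints, its Fourier series at $0$ gives $a_0+2\sum_{j\ge1}a_j=0$.

Let $\omega(d)>0$ be the product of $1-q^{-2}$ over the primes $q$ dividing $d$. Jordan's identity $\sum_{d\mid j}d^2\omega(d)=j^2$ and (4.2) give

$$\sum_{d\ge1}\omega(d)\Phi(d)=\frac1{\pi^2}\sum_{j\ge1}a_j=-\frac{a_0}{2\pi^2}<0.\qquad\square$$

To describe $\rho$ at large distances, we define an exponent $\nu$ and a constant $\kappa>0$ in two cases:

$$\begin{aligned}
&\text{if }\gamma<2: &&\nu=\gamma, &&\kappa=4b\,(2\pi)^{-1-\gamma}\,\Gamma(\gamma)\,\zeta(1+\gamma)\sin(\pi\gamma/2);\\
&\text{if }\beta=1\text{ and }k\alpha>3: &&\nu=3, &&\kappa=\alpha^2(k\alpha-2)/180.
\end{aligned}\tag{4.3}$$

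Here $\zeta$ is Riemann's zeta function, and

$$b=B^{-k}\alpha^{2-k}\,\mathbf 1(k\alpha=\gamma)+B^{-2}\,\mathbf 1(2\beta=\gamma).$$

Let $\ell_\nu(x)=x^{1-\nu}/(1-\nu)$ for $\nu\ne1$, and $\ell_1(x)=\log x$. We set $\ell_\nu(0)=-\infty$ when $\nu\ge1$.

**Lemma 5.** In both cases of (4.3), there is a constant $\rho_0$ such that

$$\rho(d)=\rho_0+\kappa\,\ell_\nu(d)+o(d^{1-\nu})\qquad(d\to\infty).$$

We may take $\rho_0=0$ if $\nu<1$, and $\rho_0=\frac16\int_0^1g$ if $\nu>1$.

**Proof:** In the second case $g=\alpha^2y^{k\alpha-2}$, so $g''$ is integrable with integral $\alpha^2(k\alpha-2)$. Since $\int_0^1\psi^2=1/30$, periodic averaging in (4.2) gives $\Phi(d)\sim\kappa/(2d^2)$.

In the first case put $\tilde g(y)=g(y)+g(1-y)$. Then $\rho(d)=\int_0^{1/2}\psi(d\,y)\tilde g(y)\,\mathrm dy$, and $\tilde g(y)\sim by^{\gamma-2}$ as $y\to0$.

If $\gamma<1$, substitute $t=d\,y$. Dominated convergence and (4.1) give

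$$d^{\gamma-1}\rho(d)\to b\int_0^\infty\psi(t)t^{\gamma-2}\,\mathrm dt=\frac\kappa{1-\gamma}.$$

Here we used $\int_0^\infty(1-\cos t)t^{\gamma-2}\,\mathrm dt=\Gamma(\gamma)\sin(\pi\gamma/2)/(1-\gamma)$.

If $\gamma=1$, then $\kappa=b/6$. The function $\tilde g(y)-b/y$ is integrable, so its contribution to $\rho(d)$ converges. The remaining part is $b\int_0^{d/2}\psi(t)t^{-1}\mathrm dt$, which is $\frac b6\log d$ plus a convergent term.

If $1<\gamma<2$, then $\tilde g''(y)\sim b(y^{\gamma-2})''$. Dominated convergence in (4.2), followed by integration by parts, gives

$$d^{\gamma-1}\Phi(d)\to\frac b{12}\int_0^\infty\psi(t)^2(t^{\gamma-2})''\,\mathrm dt=b\int_0^\infty\Big(\frac16-\psi(t)\Big)t^{\gamma-2}\,\mathrm dt=\frac\kappa{\gamma-1}.$$

The last step uses (4.1) and $\int_0^\infty t^{\gamma-2}\cos t\,\mathrm dt=\Gamma(\gamma)\sin(\pi\gamma/2)/(\gamma-1)$. Termwise integration is valid because $\int_0^xt^{\gamma-2}\cos(2\pi jt)\,\mathrm dt$ is bounded uniformly in $x$ and $j$. □

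The limiting form of (3.1) is

$$I_\nu(\mathbf z)=\frac12\sum_iz_i^2-\sum_{i<j}\ell_\nu(z_j-z_i),\qquad z_1\le\dots\le z_k.$$

In physics this is the energy of a harmonically confined Riesz gas; see Agarwal et al. (9). It is lower semicontinuous, tends to infinity with $\|\mathbf z\|$, and is strictly convex where finite. So it has a unique minimizer $\mathbf z^*$.

The coordinates of $\mathbf z^*$ are distinct. This is clear for $\nu\ge1$. If $\nu<1$ and two coordinates coincide, adding $t(1,2,\dots,k)$ with small $t>0$ gains order $t^{1-\nu}$ and costs only $O(t)$. Hence $\mathbf z^*$ is the unique strictly increasing solution of

$$z_i=\sum_{j\ne i}\frac{\operatorname{sgn}(z_i-z_j)}{|z_i-z_j|^\nu},\qquad i=1,\dots,k.\tag{4.4}$$

**Theorem 3.** Suppose that the prior is repulsive and falls under one of the cases of (4.3). In particular, this holds if $\min(k\alpha,2\beta)\le1$, or if $\beta\le1$ and $k\alpha>3$. Then, as $N\to\infty$,

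$$K_i^*=n+L\,(z_i^*+o(1)),\qquad\text{where } L=\Big(\frac{\kappa n}{2A}\Big)^{1/(1+\nu)}.$$

**Proof:** Let $\rho_N=\rho_0+\kappa\log L$ if $\nu=1$, and $\rho_N=\rho_0$ otherwise. Put $\phi_N(d)=(\rho(d)-\rho_N)/(\kappa L^{1-\nu})$. By the choice of $L$,

$$\mathcal E(\mathbf K)=\frac{2L^2}nJ_N(\mathbf K)-\binom k2\frac{\rho_N}A,\tag{4.5}$$

where

$$J_N(\mathbf K)=\frac12\sum_i\Big(\frac{K_i-n}L\Big)^2-\sum_{i<j}\phi_N(|K_j-K_i|).$$

We need two facts about integers $d,d_N\ge0$:

(i) $\phi_N(d)\le C(1+d/L)$ for large $N$.

(ii) If $d_N/L\to x\in[0,\infty)$, then $\phi_N(d_N)\to\ell_\nu(x)$.

For $x>0$, (ii) is Lemma 5. To prove the rest, write $s=(1+d)/L$. Lemma 5 gives $|\phi_N(d)|\le Cs^{1-\nu}$ if $\nu<1$, and $\phi_N(d)\le C+\log s$ if $\nu=1$. If $\nu>1$, Lemma 5 and the positivity of $\Phi$ give $\phi_N(d)\le-cs^{1-\nu}$. These bounds prove (i), and (ii) for $x=0$.

Let $K_i'=\lfloor n+Lz_i^*\rfloor$. By (ii), $J_N(\mathbf K')\to I_\nu(\mathbf z^*)$. Put

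$$r=\max_i|K_i^*-n|/L,\qquad R=L\,(1+r+\max_i|z_i^*|).$$

Then $R=o(n)$ by Lemma 3. Also $L/(n\eta)\to\infty$. This is clear for $\gamma\ge1$, and for $\gamma<1$ it follows from $1/(1+\gamma)>1-\gamma$. So Theorem 2 applies, and $U(\mathbf K^*)\ge U(\mathbf K')$ gives

$$J_N(\mathbf K^*)\le I_\nu(\mathbf z^*)+o(1+r^2).$$

By (i), the left side is at least $r^2/2-C(1+r)$. Hence $r$ is bounded. By (ii), every limit point $\mathbf z$ of the vectors $((K_i^*-n)/L)_i$ satisfies $I_\nu(\mathbf z)\le I_\nu(\mathbf z^*)$. Therefore $\mathbf z=\mathbf z^*$. □

Let $h_1<\dots<h_k$ be the zeros of the Hermite polynomial $H_k$, for the weight $e^{-x^2}$. They satisfy

$$\sum_{j\ne i}\frac1{h_i-h_j}=h_i,\qquad \sum_{j\ne i}\frac1{(h_i-h_j)^3}=\frac{h_i}2.$$

The first identity belongs to Stieltjes's electrostatic interpretation of the zeros (Szegő, (10)), and the second is due to Calogero (11). By (4.4), $z_i^*=h_i$ when $\nu=1$, and $z_i^*=2^{-1/4}h_i$ when $\nu=3$. These are the exponents of the two usual noninformative priors.

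**Corollary 1.** (a) Let $\alpha=\beta=1/2$ and $k\ge2$. Then

$$K_i^*=n+\Big(\frac{bn}{12A}\Big)^{1/2}(h_i+o(1)),$$

with $b=2/\pi^2$ for $k=2$ and $b=1/\pi^2$ for $k\ge3$. For two arms, $n=\sqrt N/2$ and $K_2^*-K_1^*\sim N^{1/4}/\sqrt6$.

(b) Let $\alpha=\beta=1$ and $k\ge4$. Then

$$K_i^*=\sqrt{\frac Nk}+\Big(\frac{k(k+1)(k-2)}{720(k-1)}\Big)^{1/4}\Big(\frac Nk\Big)^{1/8}(h_i+o(1)).$$

**Proof:** In (a), $B=\pi$, $\nu=1$ and $\kappa=b/6$. For two arms, $A=1/\pi^2$, $\Delta=\int_0^1F(1-F)=2/\pi^2$ and $h_2-h_1=\sqrt2$. In (b), $\nu=3$, $\kappa=(k-2)/180$, $A=\frac{k-1}{k(k+1)}$ and $\Delta=\frac{k-1}{2(k+1)}$. Now apply Theorem 3. □

The restriction $\beta\le1$ in Theorem 3 cannot be relaxed.

**Corollary 2.** Let $k\alpha>3$. Then $\min_{i\ne j}|K_i^*-K_j^*|$ tends to infinity if $\beta\le1$, and is bounded if $\beta>1$.

**Proof:** The first part follows from Theorem 3. Let $\beta>1$, so that $\gamma>2$. By Lemma 4(b), $\Phi(d_0)<0$ for some $d_0$. Suppose that all gaps of $\mathbf K^*$ tend to infinity along a subsequence. Choose $\mathbf K'\in\mathcal B(n^{1/4})$ with $K_2'-K_1'=d_0$ and all other gaps tending to infinity. With $R=\max(n^{1/4},\max_i|K_i^*-n|)$, we have

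$$\mathcal E(\mathbf K^*)-\mathcal E(\mathbf K')\ge R^2/n+|\Phi(d_0)|/A-o(1).$$

By Lemma 3 and Theorem 2, the left side is at most $o(R^2/n)$. This is a contradiction. □

We can also find the cost of insisting on equal allocation.

**Corollary 3.** Under the assumptions of Theorem 3,

$$U(\mathbf K^*)-\max_tU(t,\dots,t)\sim
\begin{cases}
2\Delta\,|I_\nu(\mathbf z^*)|\,L^2/n, & \nu<1,\\[2pt]
\binom k2\dfrac{\Delta\kappa}{4A}\log N, & \nu=1,\\[6pt]
\binom k2\dfrac{\Delta}{6A}\displaystyle\int_0^1g, & \nu>1.
\end{cases}$$

**Proof:** Let $t$ be a best common size. Compare it with $\lfloor n\rfloor$, using Lemma 3 and Theorem 2 with $R=\max(L,|t-n|)$. This gives $(t-n)^2\le1+o(R^2)$, so $t-n=o(L)$. By Theorem 2 again, the cost is $-\Delta\mathcal E(\mathbf K^*)+o(L^2/n)$. Now use (4.5) and $J_N(\mathbf K^*)\to I_\nu(\mathbf z^*)$. For $\nu<1$, note that $I_\nu(\mathbf z^*)<I_\nu(\mathbf 0)=0$. □

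## 5. TWO-ARMED BANDIT CASE

For $k=2$ we can settle every prior. Since $V=\mu+\frac12E|X_1-X_2|$, interchanging $\alpha$ and $\beta$ does not change the optimal strategies. We therefore assume $\alpha\ge\beta$, so that $\gamma=2\beta$ and $g=f^2$.

When $\beta>1/2$, we have $\Phi(1)=\int_0^1(\frac16-w)g$. A beta integral shows that $\Phi(1)\le0$ is equivalent to

$$3(2\alpha-1)(2\beta-1)\ge(\alpha+\beta-1)(2\alpha+2\beta-1).\tag{5.1}$$

The following lemma covers the range in which $g$ is unbounded but need not be convex.

**Lemma 6.** Let $k=2$ and $1/2<\beta<1<\alpha\le3/2$. If $\Phi(1)>0$, the prior is repulsive.

**Proof:** Put $r=2-2\beta\in(0,1)$, $q=2\alpha-2\in(0,1]$ and $\sigma=q+r$. After a reflection and multiplication by a positive constant, we may take $g(y)=y^{-r}(1-y)^q$. Apply Cauchy's theorem to $g(z)e^{2\pi ijz}$ on the half-strip above $[0,1]$. For $j\ge1$ this gives $a_j=\int_0^\infty W(t)e^{-2\pi jt}\,\mathrm dt$, where, with $\varphi=\arctan t$,

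$$W(t)=t^{-r}(1+t^2)^{q/2}\sin\Big(q\varphi+\frac{r\pi}2\Big)-t^q(1+t^2)^{-r/2}\sin\Big(r\varphi+\frac{q\pi}2\Big).$$

We first show that $W$ changes sign at most once. Both sines are positive, so $W$ has the sign of

$$\lambda(\varphi)=\log\sin\Big(q\varphi+\frac{r\pi}2\Big)-\log\sin\Big(r\varphi+\frac{q\pi}2\Big)-\sigma\log\sin\varphi.$$

We have $\lambda(0+)=\infty$ and $\lambda(\pi/2)=0$. Write $u=\cot(q\varphi+r\pi/2)$, $v=\cot(r\varphi+q\pi/2)$ and $x=\cot\varphi>0$. Both $u$ and $v$ are at most $\cot\sigma\varphi$. At a critical point of $\lambda$ we have $qu-rv=\sigma x$, and so

$$\lambda''/\sigma=1+r-q+x^2-x(qu+rv)\ge1+r-q+x^2-\sigma x\cot\sigma\varphi.$$

If $\sigma\ge1$, then $\sigma\cot\sigma\varphi\le x$, because $t\cot t$ decreases on $(0,\pi)$. The right side is then positive. If $\sigma<1$, the right side exceeds

$$\frac1{\sin^2\varphi}-\sigma(1+\cot\varphi\cot\sigma\varphi)=\frac1{\sin\varphi}\Big[\frac1{\sin\varphi}-\frac{\sigma\cos((1-\sigma)\varphi)}{\sin\sigma\varphi}\Big],$$

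which is nonnegative because $\sin\sigma\varphi\ge\sigma\sin\varphi$.

Thus every critical point of $\lambda$ in $(0,\pi/2)$ is a strict local minimum, and there is at most one. Consequently there is $t_0\in(0,\infty]$ such that $W>0$ on $(0,t_0)$ and $W<0$ on $(t_0,\infty)$.

By (4.2), $\pi^2\Phi(d)=\int_0^\infty W(t)Q(2\pi d\,t)\,\mathrm dt$, where $Q(t)=\sum_{j\ge1}j^{-2}e^{-jt}$. If $t_0=\infty$, we are done.

Otherwise, note that $Q''(t)=1/(e^t-1)$ is log-concave as a function of $\log t$, since $t/(1-e^{-t})$ increases. This property passes from a function $h$ to its tail integral. Indeed, $\int_{e^s}^\infty h=\int_s^\infty e^yh(e^y)\,\mathrm dy$, and tail integrals of log-concave functions are log-concave. Applying this twice shows that $Q$ is log-concave in $\log t$. So $Q(d\,t)/Q(t)$ is nonincreasing in $t$ for $d\ge1$. The sign pattern of $W$ now gives

$$\Phi(d)\ge\frac{Q(2\pi d\,t_0)}{Q(2\pi t_0)}\,\Phi(1)>0.\qquad\square$$

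**Theorem 4.** Let $k=2$ and $\alpha\ge\beta$.

(a) Suppose that $\beta>1$, or that $1/2<\beta\le1\le\alpha\le3/2$ and (5.1) holds. Then $K_i^*=n+O(1)$. For all large $N$, the difference $K_2^*-K_1^*$ maximizes $\rho$ over the integers.

(b) For every other prior,

$$K_2^*-K_1^*\sim(\kappa n/A)^{1/(1+\nu)}.$$

This has order $N^{1/(4\beta+2)}$ if $\beta<1$, and order $N^{1/8}$ if $\beta=1$.

**Proof:** (a) By Lemma 4(b) or (5.1), $\Phi$ takes a nonpositive value. Since $\Phi(d)\to0$, it attains its minimum at some $d_0$. Let $\mathbf K'=(\lfloor n\rfloor,\lfloor n\rfloor+d_0)$ and $R^*=\max_i|K_i^*-n|$. Then

$$\mathcal E(\mathbf K^*)-\mathcal E(\mathbf K')\ge\frac{(R^*)^2-C}n+\frac{\Phi(K_2^*-K_1^*)-\Phi(d_0)}A.$$

If $R^*\to\infty$ along a subsequence, Lemma 3 and Theorem 2 bound the left side by $o((R^*)^2/n)$, which is impossible. So $R^*$ is bounded.

Theorem 2 with $R=n^{1/4}$ then gives $\Phi(K_2^*-K_1^*)\to\Phi(d_0)$. The difference $K_2^*-K_1^*$ takes only finitely many values, so equality holds for large $N$.

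(b) We check the assumptions of Theorem 3. They hold if $\beta\le1/2$. If $\beta=1$, then (5.1) is equivalent to $1\le\alpha\le3/2$, so here $\alpha>3/2$ and Lemma 4(a) applies.

Suppose that $1/2<\beta<1$. If $\alpha>3/2$, Lemma 4(a) applies again. If $\alpha\le1$, then $g$ is strictly log-convex, so $g''>0$ and the prior is repulsive by (4.2). If $1<\alpha\le3/2$, then (5.1) fails and Lemma 6 applies.

Finally, (4.4) gives $(z_2^*-z_1^*)^{1+\nu}=2$, and the formula follows from Theorem 3. □

For example, if $\alpha=\beta=2$, then $g=36w^2$ and $a_j$ is a negative multiple of $j^{-4}$. So $\Phi(d)$ is a negative multiple of $d^{-4}$, and the optimal sizes differ by exactly one for all large $N$. The uniform prior also falls under part (a). Under $Beta(2,1)$ the difference has order $N^{1/8}$, and under $Beta(1/4,1/4)$ it has order $N^{1/3}$.

## 6. DISCUSSION

Yue's identity $V(K,K)=V(K-1,K)$ appears in Lemma 2 as the cancellation $\rho(1)+\nabla\rho(-1)=0$. The function $\rho$ extends this interaction to sample sizes at any distance. Its behavior at large distances is governed by the prior near $0$ and $1$, which explains why a normal approximation does not reveal it.

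The imbalance changes the optimal design more than it changes the utility. For two Jeffreys arms and $N=10^4$, the asymptotic formulas suggest about 50 patients per arm and a difference of about four. By Corollary 3, equal allocation loses only $(1+o(1))(\log N)/(6\pi^2)$ successes under this prior, while the regret has order $\sqrt N$. The loss grows as a power of $N$ when $\gamma<1$. We have not estimated the rate of convergence in Theorem 3, and the scale $N^{1/8}$ for uniform priors is visible only at very large horizons.

The classification is complete for two arms, but not for $k\ge3$. In particular, when $\beta>1$ and $k\alpha>3$, Corollary 2 shows that some two sample sizes stay within a bounded distance. We do not know whether all of them do, or whether they can split into clusters that drift apart. Theorem 2 holds for every beta prior, so this can be studied through the energy (3.1).

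## BIBLIOGRAPHY

(1) Yue, J. C. A Note on Optimal Strategies of a Generalized Two-stage Bandit Problem. Department of Statistics, National Chengchi University.

(2) Pearson, L. M. Treatment Allocation for Clinical Trials in Stages. Ph.D. Thesis, University of Minnesota, **1980**.

(3) Berry, D. A.; Pearson, L. M. Optimal Designs for Clinical Trials with Dichotomous Responses. Statistics in Medicine, **1985**, *4*, 497-508.

(4) Hardwick, J.; Stout, Q. F. Optimal Few-stage Designs. Journal of Statistical Planning and Inference, **2002**, *104*, 121-145.

(5) Cheng, Y.; Su, F.; Berry, D. A. Choosing Sample Size for a Clinical Trial Using Decision Analysis. Biometrika, **2003**, *90*, 923-936.

(6) Stallard, N.; Miller, F.; Day, S.; Hee, S. W.; Madan, J.; Zohar, S.; Posch, M. Determination of the Optimal Sample Size for a Clinical Trial Accounting for the Population Size. Biometrical Journal, **2017**, *59*, 609-625.

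(7) Feit, E. M.; Berman, R. Test & Roll: Profit-maximizing A/B Tests. Marketing Science, **2019**, *38*; arXiv:1811.00457.

(8) Decrouez, G.; Hall, P. Normal Approximation and Smoothness for Sums of Means of Lattice-valued Random Variables. Bernoulli, **2013**, *19*; arXiv:1309.7752.

(9) Agarwal, S.; Dhar, A.; Kulkarni, M.; Kundu, A.; Majumdar, S. N.; Mukamel, D.; Schehr, G. Harmonically Confined Particles with Long-range Repulsive Interactions. Physical Review Letters, **2019**, *123*, 100603; arXiv:1907.09159.

(10) Szegő, G. Orthogonal Polynomials, 4th ed. **1975**, American Mathematical Society, Section 6.7.

(11) Calogero, F. Equilibrium Configuration of the One-dimensional n-body Problem with Quadratic and Inversely Quadratic Pair Potentials. Lettere al Nuovo Cimento, **1977**, *20*, 251-253.
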